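# Online Learning of Noisy Data with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cesa-Bianchi, Shalev-Shwartz and Shamir showed that kernel predictors can be learned with regret $O(\sqrt T)$ from a constant expected number of independent noisy copies of each instance. We determine how far independence can be weakened. Suppose that the copies are bounded, are read in order, and are only $m$-wise independent. We consider norm-bounded predictors, smooth convex classification losses, and either the Gaussian kernel or a smooth dot-product kernel of degree greater than $m$. With a constant average number of copies, the dimension-free minimax regret is $\Theta(\sqrt T\log T)$ for $m=2,3$. For every fixed $m\ge4$ it is $\Theta(\sqrt T\log^{(m+1)}T)$, where $\log^{(m+1)}$ is the $(m+1)$-fold iterated logarithm. Thus no fixed order of independence gives $\sqrt T$ regret. If the learner may never read more than $k$ copies of an instance, the minimax regret is $\Theta(\sqrt T+Tk^{-\lfloor m/2\rfloor})$.

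## I. Introduction

A learner who cannot observe an instance exactly can often measure it several times. Cesa-Bianchi, Shalev-Shwartz and Shamir [1] showed that very few measurements are needed. For analytic losses, with dot-product or Gaussian kernels, a constant expected number of copies per round gives regret $O(\sqrt T)$ on the clean data. Their algorithm estimates a term of degree $n$ in the gradient by multiplying $n$ copies. Unless the gradient is a polynomial, it therefore uses independence of every order.

This is a strong requirement. For example, a device may randomly round its readings using a generator that guarantees only that any $m$ outputs are independent. Pairwise independence suffices for averaging, and for the linear regression algorithm of [1]. Four-wise independence also controls the fourth moments of averages. One might expect some fixed order to suffice for smooth kernels as well.

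We show that none does, and we find the price of each order up to constants. For bounded copies read in order, and the losses and kernels of Sec. II, the results are as follows.

*Pairwise or three-wise independence:* With a constant average number of copies, the minimax regret is $\Theta(\sqrt T\log T)$.

*Independence of order $m\ge4$:* The minimax regret is $\Theta(\sqrt T\log^{(m+1)}T)$. The overhead drops from one logarithm to five nested logarithms at $m=4$, and each further order nests exactly one more.

*A cap on the number of copies:* With at most $k$ copies per round, the minimax regret is $\Theta(\sqrt T+Tk^{-\lfloor m/2\rfloor})$. A number of copies with exponential tails, as in [1], forces regret $\Omega(T/(\log T)^{\lfloor m/2\rfloor})$.

As in [1], these bounds are uniform in the dimension. The iterated logarithm itself already appears in dimension one, in the problem of estimating a smooth function of a mean (Thm. 2).

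### Related Work

The lower bound of [1, Thm. 8] concerns a learner with one copy of each instance. Ours apply to learners who choose the number of copies adaptively. The estimator of [1] goes back to Singh [2], and Chopin, Crucinio and Singh [3] give a recent treatment of such Taylor estimators.

A second approach is multilevel Monte Carlo [4] with randomized levels [5]. Its antithetic form gives unbiased estimates of smooth functions of a mean, with finite variance and finite expected cost [6]. That construction needs the two halves of a sample to have the same joint law, which $m$-wise independence does not guarantee. Our upper bound for $m=2,3$ is plain multilevel estimation. For $m\ge4$ we add a nested sequence of Taylor control variates. Hu et al. [7] prove lower bounds for related optimization problems in an abstract model with a biased oracle, whereas our learner sees the copies themselves.

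Limited independence is known to permit large deviations. The largest probability that $k$ unbiased $m$-wise independent bits all equal one has order $k^{-\lfloor m/2\rfloor}$ [8], [9]. Szynal [10] showed that the Hsu–Robbins theorem survives four-wise but not pairwise independence. Our constructions for $m\le3$ and for capped learners exploit the same phenomenon. The construction for $m\ge4$ is different, and uses integration by parts against a prior, as in the van Trees inequality [11]. We know of no earlier matching bounds for these problems under limited independence.

## II. Framework and Notation

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and fix $m\ge1$. We consider two families of kernels.

*Gaussian kernels:* $K(x,x')=\exp(-\|x-x'\|^2/s^2)$.

*Dot-product kernels:* $K(x,x')=\sum_n\beta_n\langle x,x'\rangle^n$, where $\beta_n\ge0$, the series has radius of convergence greater than one, and $\beta_n>0$ for some $n>m$.

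Let $\Psi$ be the feature map and $\mathcal W$ the unit ball of the reproducing kernel Hilbert space (RKHS). Labels are $\pm1$, and the loss of $w$ on $(x,y)$ is $\ell(y\langle w,\Psi(x)\rangle)$. We assume that $\ell$ is convex and infinitely differentiable, with $\ell'(0)<0$. This includes the squared, logistic, exponential and smoothed hinge losses.

An *$m$-wise independent oracle for $x$* is a random sequence $\tilde x_1,\tilde x_2,\ldots\in\mathcal X$ of identically distributed copies with mean $x$, any $m$ of which are independent.

In round $t$ the learner picks $w_t\in\mathcal W$. The adversary picks $(x_t,y_t)$ and the law of an oracle for $x_t$, from which a fresh sequence is drawn. The learner sees $y_t$, reads copies in order, and decides adaptively to stop after $N_t\ge0$ of them. Its regret is
$$
\mathbb E\Big[\sum_{t=1}^T\ell(y_t\langle w_t,\Psi(x_t)\rangle)-\min_{w\in\mathcal W}\sum_{t=1}^T\ell(y_t\langle w,\Psi(x_t)\rangle)\Big].
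$$
Let $R_m(T,B)$ be the supremum over $d$ of the minimax regret of learners that satisfy $\mathbb E\sum_tN_t\le BT$ against every adversary. Define $R_m^{\rm cap}(T,k)$ in the same way, with the constraint $N_t\le k$.

Write $\log^{(r)}$ for the $r$-fold iterate of $a\mapsto\max\{1,\ln a\}$, and put
$$
\lambda_m(T)=\begin{cases}\log^{(1)}T,&m=2,3,\\ \log^{(m+1)}T,&m\ge4.\end{cases}
$$
Constants $c,C$, and those in asymptotic notation, may depend on $m$ and on fixed objects such as the kernel and loss. They never depend on $d,T,B$ or $k$.

We use two properties of the kernels.

**(K1)** The gradient $G(x)=y\,\ell'(y\langle w,\Psi(x)\rangle)\Psi(x)$ has derivatives of each order bounded on $\mathcal X$, uniformly in $d$, $y$ and $w\in\mathcal W$. Indeed, the $l$-th derivative of $\bigoplus_n\sqrt{\beta_n}\,x^{\otimes n}$ has norm at most $\sum_n\sqrt{\beta_n}\,n^l$. The Gaussian feature map is such a map multiplied by $e^{-\|x\|^2/s^2}$. The claim follows from the chain and product rules.

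**(K2)** The RKHS contains a function that vanishes on all coordinate axes but the first, and whose restriction $f$ to the first axis is smooth, satisfies $f(0)=0$, and is not a polynomial of degree at most $m$. Take $x_1e^{-\|x\|^2/s^2}$, or $x_1^n$ with $n>m$ and $\beta_n>0$, where $x_1$ denotes the first coordinate.

## III. Techniques

This section is an informal overview. The proofs do not rely on it.

### A. Flattening the Gradient

Let $z_j$ be the mean of a block of $2^j$ copies. The difference $G(z_j)-G(z_{j-1})$ has second moment $O(2^{-j})$ and costs $O(2^j)$ copies. Each of the $\log T$ scales then adds the same amount to the regret.

To make later scales cheaper, we use the operator
$$
(\Gamma_z\Phi)(u)=\Phi(u)+D\Phi(u)[z-u].
$$
If $z$ has mean $x$, then $(\Gamma_zG)(x)$ has mean $G(x)$. Moreover, the derivative of $\Gamma_zG$ vanishes at $z$. Applying $\Gamma_{z_p}$ therefore reduces the contribution of every later scale by a factor $2^{-p/2}$, which pays for exponentially many scales. Each application uses one order of independence.

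### B. A Tower of Scales

For the lower bound we change the distribution of the clean instance while revealing little through each copy. The change can be hidden from the first $n$ copies by adjusting their means. Averaging over $L$ dyadic values of $n$ hides a change $L$ times larger, but violates the constraint on the means.

We repair this violation using much later copies, which moves it to the second moments. Repeating the repair moves it to order $m+1$, where it is allowed. Each repair needs exponentially more scales than the previous one.

### C. Impostors

For $m\le3$ there is a stronger obstruction. With probability about $1/n$, an oracle can imitate a different instance for its first $n$ copies, and it can do so for all $n$ simultaneously. The learner must then estimate the frequency of such impostors at every scale.

## IV. A Bounded Average Number of Copies

### A. Algorithm

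The learner runs projected online gradient descent [12] on the estimates returned by Subroutine 1.

Given a sufficiently large depth $J$, we first choose *pivot* levels. For $m=2,3$ there are none. For $m\ge4$ they are $j_1<\dots<j_m<J$, where
$$
j_{m+1}=J,\qquad j_i=\lceil2\log_2j_{i+1}\rceil .
$$
Put $a_j=2^{-p/2}$ if $p$ is the largest pivot strictly below $j$, and $a_j=1$ if there is none. Let $A=\sum_{j=0}^Ja_j$.

> **Subroutine 1** `Estimate`$(G,J,B)$
>
> 1. For $0\le j\le J$, draw independent Bernoulli variables $I_j$ with means $q_j=\min\{1,Ba_j2^{-j-1}/A\}$.
> 2. Read consecutive blocks of $1,2,4,\ldots$ copies, up to the last level $j$ with $I_j=1$. Call their means $z_0,z_1,\ldots$
> 3. Set $\Phi_0=G$. Set $\Phi_{j+1}=\Gamma_{z_j}\Phi_j$ if $j$ is a pivot, and $\Phi_{j+1}=\Phi_j$ otherwise.
> 4. Set $Y_0=G(z_0)$ and $Y_j=\Phi_j(z_j)-\Phi_j(z_{j-1})$ for $j\ge1$.
> 5. Return $\hat G=\sum_{j:I_j=1}Y_j/q_j$.

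For the gradient in (K1), the output is a finite combination of directional derivatives of $\Psi$. Inner products of outputs can thus be computed from derivatives of $K$.

**Lemma 1.** *Let $m\ge2$ and $B\ge1$. Let $G$ be a smooth map from $\mathcal X$ to a Hilbert space, with derivatives of orders $0,\ldots,m+1$ bounded by a constant. On any $m$-wise independent oracle for $x$, Subroutine 1 reads at most $B$ copies in expectation, and*
$$
\|\mathbb E\hat G-G(x)\|\le C2^{-J/2},\qquad \mathbb E\|\hat G\|^2\le C\big(1+\lambda_m(2^J)^2/B\big).
$$

The proof is in Subsection VII-A. Our main result says that the resulting learner is optimal.

**Theorem 1.** *In the setting of Sec. II, for every fixed $m\ge2$ and all $T,B\ge1$,*
$$
R_m(T,B)=\Theta\Big(\sqrt T\Big(1+\frac{\lambda_m(T)}{\sqrt B}\Big)\Big).
$$
*The lower bound holds with i.i.d. rounds in dimension $O(\sqrt T)$.*

In particular, regret $O(\sqrt T)$ requires an average of order $\lambda_m(T)^2$ copies, and this many suffice. The proof is in Subsections VII-B and VII-E.

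### B. Hard Oracles

Fix a finite signed measure $\nu$ on $[-1,1]$. An *$(\varepsilon,\Delta)$-source for $\nu$* consists of three laws $P^\theta$, $\theta\in\{-1,0,1\}$, of a number $u\in[-1,1]$, signs $\xi_1,\xi_2,\ldots$, and finite-valued signals $O_1,O_2,\ldots$, where $O_n$ determines $\xi_n$. We require the following.

**(S1)** Under each $P^\theta$, given $u$, the signs are $m$-wise independent with mean $u$.

**(S2)** The law of $u$ under $P^\theta$ is its law under $P^0$ plus $\theta\Delta\nu$.

**(S3)** For every $n$ and every history $O_{<n}$,
$$
\mathrm{KL}\big(P^\theta(O_n\in\cdot\mid O_{<n})\,\|\,P^0(O_n\in\cdot\mid O_{<n})\big)\le C\varepsilon^2 ,
$$
where $C$ does not depend on $\varepsilon$.

The next two lemmas show that $\Delta/\varepsilon$ can be unbounded. They are proved in Subsections VII-C and VII-D.

**Lemma 2.** *Let $m\ge1$ and $\nu(du)=\frac12\psi^{(m+1)}(u)\,du$, where $\psi$ is smooth with compact support in $(-1,1)$. For all small $\varepsilon$ there is an $(\varepsilon,\Delta)$-source for $\nu$ with $\Delta=\Theta(\varepsilon\log^{(m+1)}(1/\varepsilon))$.*

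**Lemma 3.** *Let $m\in\{2,3\}$, and let $\nu\neq0$ have finite support and annihilate all polynomials of degree at most $m$. For all small $\varepsilon$ there is an $(\varepsilon,\Delta)$-source for $\nu$ with $\Delta=\Theta(\varepsilon\log(1/\varepsilon))$.*

Suppose that $f$ is smooth and not a polynomial of degree at most $m$. Then $f^{(m+1)}$ has a strict sign on some interval. In that interval, place a nonnegative bump $\psi$ if $m\ge4$, or an $(m+1)$-st finite difference $\nu$ if $m=2,3$. For every $m\ge2$, this gives a fixed $\nu$ and sources for it with
$$
\int f\,d\nu\ne0,\qquad \Delta=\Theta(\varepsilon\lambda_m(1/\varepsilon)).\tag{1}
$$

### C. Estimating a Function of a Mean

The sources also show how far the estimator of [1, Lemma 1] can be extended.

**Theorem 2.** *Let $m\ge2$, and let $f\in C^\infty[-1,1]$ not be a polynomial of degree at most $m$. Consider estimators of $f(x)$ that, on every $m$-wise independent oracle in $[-1,1]$, read at most $B\ge1$ copies in expectation and have bias at most $\delta$. For all small $\delta>0$, the optimal worst-case second moment is*
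$$
\Theta\big(1+\lambda_m(1/\delta)^2/B\big).
$$
*In particular, no unbiased estimator has both uniformly bounded variance and a uniformly bounded expected number of copies.*

The proof is in Subsection VII-F. The condition on $f$ is necessary, since products of $m$ copies estimate every polynomial of degree at most $m$ without bias.

## V. Can the Number of Copies Be Capped?

Subroutine 1 occasionally reads polynomially many copies, whereas the number of copies in [1] has exponential tails. Under limited independence, this difference is unavoidable.

**Theorem 3.** *In the setting of Sec. II, for every fixed $m\ge1$ and all $T,k\ge1$,*
$$
R_m^{\rm cap}(T,k)=\Theta\big(\sqrt T+Tk^{-\lfloor m/2\rfloor}\big).
$$
*The second term is necessary already for $d=1$. For $m=1$ the regret is linear under any budget.*

The proof is in Subsection VII-G.

**Corollary 1.** *Fix $p>1$. A learner that satisfies $\mathbb P(N_t>z)\le Cp^{-z}$ for all $t$, $z$ and all adversaries has worst-case regret $\Omega(T/(\log T)^{\lfloor m/2\rfloor})$ as $T\to\infty$.*

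*Proof:* Stop the learner if it asks for more than $k=\lceil2\log_pT\rceil$ copies in a round, and predict zero afterwards. This happens with probability $O(1/T)$. The losses are bounded, so the regret changes by $O(1)$. Now apply Thm. 3. ∎

## VI. Conclusions and Future Work

For the kernels considered here, the $\sqrt T$ guarantee of [1] holds at no fixed order of independence. Four-wise independence nevertheless recovers it up to five nested logarithms, provided that the learner may occasionally read many copies.

Several questions remain. Our lower bounds also apply when the copies are assumed only to have bounded second moments, but our upper bounds are proved for bounded copies. Our hard oracles are not stationary in the index of the copy, and we make no lower bound claim for stationary oracles. Finally, we have not tracked the dependence on $m$. Thm. 1 suggests asking whether independence of order about $\log^*T$ is the threshold for $\sqrt T$ regret.

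## VII. Proofs

### A. Proof of Lemma 1

For the analysis, define $z_j,\Phi_j,Y_j$ for all $j\le J$, whether or not the blocks are read. They are independent of the $I_j$. The expected number of copies is at most $\sum_jq_j2^{j+1}\le B$.

Let $r_j=\|z_j-x\|$. Expand its even powers, and discard the terms in which some centered copy appears exactly once. This gives $\mathbb Er_j^2\le C2^{-j}$, and also $\mathbb Er_j^4\le C4^{-j}$ when $m\ge4$.

Differentiation gives
$$
D^l(\Gamma_z\Phi)(u)=(1-l)D^l\Phi(u)+D^{l+1}\Phi(u)[z-u].\tag{2}
$$
Hence, after $i$ pivots, the derivatives of orders up to $m+1-i$ are bounded by a constant. In particular, every $\Phi_j$ is bounded and Lipschitz.

*Bias.* Since $(\Gamma_z\Phi)(z)=\Phi(z)$, we have $\Phi_j(z_{j-1})=\Phi_{j-1}(z_{j-1})$. Therefore $\sum_jY_j=\Phi_J(z_J)$.

The vector $\Phi_J(x)$ is affine in each pivot mean separately. It is thus an average of multi-affine expressions, each involving one copy from each pivot block. Those copies are independent, so the expectation is obtained by replacing each of them by $x$. As $(\Gamma_x\Phi)(x)=\Phi(x)$ for every $\Phi$, this gives $\mathbb E\Phi_J(x)=G(x)$. Consequently
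$$
\|\mathbb E\hat G-G(x)\|\le\mathbb E\|\Phi_J(z_J)-\Phi_J(x)\|\le C2^{-J/2}.
$$

*Second moment.* We claim that $\mathbb E\|Y_j\|^2\le Ca_j^22^{-j}$. If no pivot is below $j$, this holds because $G$ is bounded and Lipschitz. Otherwise, let $p$ be the last such pivot. By (2) with $l=1$, we have $\|D\Phi_j(u)\|\le C\|z_p-u\|$. Hence
$$
\|Y_j\|\le C(r_p+r_{j-1}+r_j)(r_{j-1}+r_j).
$$
Cauchy–Schwarz and the fourth moments give $\mathbb E\|Y_j\|^2\le C2^{-p-j}$, as claimed. It follows that
$$
\mathbb E\|\hat G\|^2=\mathbb E\|\Phi_J(z_J)\|^2+\sum_j(q_j^{-1}-1)\mathbb E\|Y_j\|^2\le C(1+A^2/B).
$$
For $m=2,3$ we have $A=J+1$. For $m\ge4$,
$$
A\le j_1+1+\sum_{i=1}^mj_{i+1}2^{-j_i/2}\le j_1+1+m=O(\log^{(m)}J).
$$
In both cases $A=O(\lambda_m(2^J))$. ∎

### B. Proof of the Upper Bound in Thm. 1

Suppose that the gradient estimates $\hat G_t$ have conditional bias at most $b$ and conditional second moment at most $V$. Start at $w_1=0$ and use step size $\eta=(VT)^{-1/2}$. Projected gradient descent satisfies, for all $w\in\mathcal W$,
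$$
\sum_t\langle\hat G_t,w_t-w\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\hat G_t\|^2
$$
(see [12] or [1, Lemma 5]). The right side has expectation at most $\sqrt{VT}$.

By convexity, the regret is at most the expected supremum over $w$ of the left side, with true gradients in place of their estimates. The biases contribute at most $2bT$ to this replacement. The centered errors have zero expected inner product with $w_t$, and their sum has expected norm at most $\sqrt{VT}$. Thus
$$
\text{regret}\le2\sqrt{VT}+2bT.\tag{3}
$$
Apply (K1) and Lemma 1 with $J=\lceil\log_2T\rceil$, increased to a constant if necessary. ∎

### C. Proof of Lemma 2

Under $P^0$, let $u$ be uniform on $[-1,1]$, and let the signs be i.i.d. with mean $u$ given $u$. Take $O_n=\xi_n$. For $|u|<1$ define
$$
p_n=\prod_{i\le n}\frac{1+u\xi_i}2,\qquad \eta_i=\frac{\xi_i}{1+u\xi_i},\qquad \eta_I=\prod_{i\in I}\eta_i .
$$
Given $u$, the $\eta_i$ are independent with mean zero. Also $\partial_u\eta_i=-\eta_i^2$. On the support of $\psi$, the $\eta_i$ and their first two derivatives are bounded by a constant.

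Define the operator
$$
\mathcal D_nF=\frac{\partial_u(Fp_n)}{p_n}=\partial_uF+F\sum_{i\le n}\eta_i .
$$
For $I\subseteq[n]$, the squared terms cancel, so that
$$
\mathcal D_n\eta_I=\sum_{i\in[n]\setminus I}\eta_{I\cup\{i\}}.\tag{4}
$$

*The scales.* Let $L_1$ be a positive integer, to be chosen below. Put $n_0=1$ and
$$
n_r=4^{L_r},\qquad L_{r+1}=n_r^{m+1},\qquad \mathcal N_r=\{2^j:L_r<j\le2L_r\}.
$$
The set $\mathcal N_r$ has $L_r$ elements, all between $n_{r-1}$ and $n_r$. Define
$$
H_0=1,\qquad H_r=\frac1{L_r}\sum_{n\in\mathcal N_r}\mathcal D_nH_{r-1}\quad(1\le r\le m+1).
$$
By (4) and induction, $H_r$ is a combination of the $\eta_I$ with $I\subseteq[n_r]$ and $|I|=r$. Its coefficients are nonnegative constants whose sum is at most $n_r^r$.

*The perturbation.* For $1\le r\le m+1$ and $n\in\mathcal N_r$, let
$$
\psi_r=(-1)^{r-1}\psi^{(m+1-r)},\qquad U_{r,n}=\mathcal D_n(\psi_rH_{r-1}),
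$$
where $U_{r,n}=0$ outside the support of $\psi$. Set
$$
\varphi=\sum_{r=1}^{m+1}\frac{L_1}{L_r}\sum_{n\in\mathcal N_r}U_{r,n}.\tag{5}
$$
The $r$-th summand is $L_1(\psi_r'H_{r-1}+\psi_rH_r)$. Since $\psi_{r+1}'=-\psi_r$, the sum telescopes to
$$
\varphi=L_1\big(\psi^{(m+1)}+(-1)^m\psi H_{m+1}\big).\tag{6}
$$
In particular, $|\varphi|\le C_0n_{m+1}^{m+2}$ for a constant $C_0$. Choose $L_1$ as large as possible subject to $\varepsilon C_0n_{m+1}^{m+2}\le1/2$. Passing from $L_1$ to $n_{m+1}^{m+2}$ takes $m+1$ exponentiations with constant bases, so $L_1=\Theta(\log^{(m+1)}(1/\varepsilon))$.

By (6), $\mathbb E^0[\varphi\mid u]=L_1\psi^{(m+1)}(u)$, which integrates to zero. We may therefore define $P^\theta$ to have density $1+\theta\varepsilon\varphi$ with respect to $P^0$. Then (S2) holds with $\Delta=\varepsilon L_1$.

*Independence.* Let $F$ be a function of at most $m$ signs. Every monomial of $H_{m+1}$ contains a factor $\eta_i$ whose sign does not appear in $F$. Hence $\mathbb E^0[FH_{m+1}\mid u]=0$. By (6), $\mathbb E^\theta[F\mid u]=\mathbb E^0[F\mid u]$, which proves (S1).

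*Information.* Let $\mathcal F_k$ be generated by the first $k$ signs, and put $Z_k=\mathbb E^0[\varphi\mid\mathcal F_k]$. We show that on every history
$$
|Z_k-Z_{k-1}|\le C.\tag{7}
$$
The variable $U_{r,n}$ depends only on $u$ and the first $n$ signs, and
$$
\mathbb E^0[U_{r,n}\mid\mathcal F_n]=\frac{\int\partial_u(\psi_rH_{r-1}p_n)\,du}{\int p_n\,du}=0 .
$$
So it contributes nothing to $Z_k-Z_{k-1}$ when $k\le n$.

Now let $k>n$. Given $\mathcal F_{k-1}$, the variable $U_{r,n}$ is a known function of $u$. The function $\psi_rH_{r-1}$ and its first two derivatives are bounded by $Cn_{r-1}^m$. Hence $U_{r,n}$ has Lipschitz constant at most $Cn\,n_{r-1}^m$.

Observing $\xi_k$ reweights the posterior of $u$ by the monotone function $1+u\xi_k$. The two successive posteriors are therefore stochastically ordered. Under their monotone coupling, the expected distance equals the difference of their means. The posterior mean is $(\xi_1+\dots+\xi_k)/(k+2)$, so this difference is at most $2/(k+2)$. Thus the conditional expectation of $U_{r,n}$ changes by at most $Cn\,n_{r-1}^m/k$.

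The powers of two below $k$ sum to at most $2k$. By (5),
$$
|Z_k-Z_{k-1}|\le C\sum_{r=1}^{m+1}\frac{L_1n_{r-1}^m}{L_r}.
$$
The first term of the sum is one, and each later term is $L_1/n_{r-1}\le1$. This proves (7).

The conditional likelihood ratio of $\xi_k$ is $(1+\theta\varepsilon Z_k)/(1+\theta\varepsilon Z_{k-1})$. Its denominator is at least $1/2$, so the ratio is $1+O(\varepsilon)$. Bounding KL divergence by $\chi^2$ divergence gives (S3). ∎

### D. Proof of Lemma 3

Write $\nu_b=\nu(\{b\})$. Rescaling $\nu$ only rescales $\Delta$, so assume $|\nu_b|\le1$. Let $S\subset[-1,1]\setminus\{0\}$ be a finite symmetric set containing the nonzero support points of $\nu$. Put $\gamma=1/16$ and $n_*=\lfloor\gamma/(2\varepsilon)\rfloor$.

*The construction.* Draw a type, equal to $*$ with probability $1/2$ and otherwise uniform on $S$. Given type $b\in S$, draw a time $\tau$ with
$$
P^\theta(\tau=n\mid b)=\frac\gamma{n^2}-\frac{\theta\varepsilon\nu_b}n\qquad(1\le n\le n_*),
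$$
and let $\tau=\infty$ otherwise. The displayed probabilities are positive and sum to less than $1/2$. Given $b$ and $\tau$, the signs are independent, with mean $b$ up to and including time $\tau$, and mean zero afterwards. Set $u=b$ if $\tau=\infty$, and $u=0$ otherwise.

For type $*$, set $u=0$ and $\tau=\infty$. Define
$$
c_l=\gamma\Big(\frac1{|S|}\sum_{b\in S}b^2\Big)\sum_{n=l}^{n_*}n^{-2}\le\frac{2\gamma}l .
$$
Let $\xi_i=\operatorname{sign}(g_i)$, where $g$ is a centered Gaussian sequence with unit variances and
$$
\mathbb Eg_ig_l=-\sin\big(\pi c_{\max(i,l)}/2\big)\qquad(i\ne l).
$$
To see that this covariance is valid, note that $\sum_ll^{-1/2}/\max(i,l)\le4i^{-1/2}$. The off-diagonal entries have absolute value at most $\pi\gamma/\max(i,l)$. By the Schur test, the off-diagonal part has operator norm at most $4\pi\gamma<1$.

The signs of two standard Gaussians with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. Hence type $*$ has $\mathbb E\xi_i\xi_l=-c_{\max(i,l)}$ for $i\neq l$. Its odd moments vanish by symmetry.

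*Independence.* Given $u=b\ne0$, the signs are i.i.d. with mean $b$. For $1\le|I|\le m$, the contribution of the types in $S$ to $\mathbb E^\theta[\mathbf 1_{\{u=0\}}\prod_{i\in I}\xi_i]$ is
$$
\frac1{2|S|}\sum_{b\in S}b^{|I|}\sum_{n=\max I}^{n_*}\Big(\frac\gamma{n^2}-\frac{\theta\varepsilon\nu_b}n\Big).
$$
The part involving $\theta$ vanishes by the assumption on $\nu$. The rest vanishes for odd $|I|$. For $|I|=2$ it equals $c_{\max I}/2$, which is cancelled by type $*$. This proves (S1).

Since $\nu$ has total mass zero, (S2) holds with
$$
\Delta=\frac{\varepsilon}{2|S|}\sum_{n\le n_*}\frac1n=\Theta(\varepsilon\log(1/\varepsilon)).
$$

*Information.* Let $O_k$ consist of the type, the indicator of $\tau<k$, and $\xi_k$. The only conditional probabilities that depend on $\theta$ are
$$
h_n^\theta=P^\theta(\tau=n\mid b,\ \tau\ge n),\qquad n\le n_*.
$$
The probabilities $P^\theta(\tau\ge n\mid b)$ are at least $1/2$, and differ from their values at $\theta=0$ by at most $\varepsilon n$. It follows that $|h_n^\theta-h_n^0|\le3\varepsilon/n$ and $\gamma/n^2\le h_n^0\le1/8$. The conditional KL divergence is at most
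$$
\frac{(h_n^\theta-h_n^0)^2}{h_n^0(1-h_n^0)}\le C\varepsilon^2 .
$$
This proves (S3). ∎

### E. Proof of the Lower Bound in Thm. 1

We use a hypercube reduction in the style of Assouad. Let $e_{i,\omega}$, for $i\in[M]$ and $\omega=\pm1$, be the standard basis of $\mathbb R^{2M}$. Let $f$ be as in (K2), fix $\nu$ with $\int f\,d\nu\ne0$, and put
$$
v_i=\frac12\int\big(\Psi(ue_{i,1})-\Psi(ue_{i,-1})\big)\,\nu(du).
$$
The kernel is invariant under permutations of coordinates. Hence $v_i$ is orthogonal to every $\Psi(ue_{l,\omega})$ with $l\ne i$, and therefore to $v_l$. The norm $V=\|v_i\|$ depends on neither $i$ nor $M$. It is positive, as is seen by pairing with the function in (K2).

**Lemma 4.** *There is a constant $C_1\ge1$ with the following property. Let $0<\Delta\le1$ and $M=\lceil C_1/\Delta^2\rceil$, and let $\theta$ be uniform on $\{\pm1\}^M$. Suppose that given $\theta$ the rounds are i.i.d., the instances lie on the coordinate axes, and*
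$$
\mathbb E[y\Psi(x)\mid\theta]=\frac\Delta M\sum_i\theta_iv_i.\tag{8}
$$
*If the mutual information between $\theta$ and the learner's transcript is at most $M/32$, then the regret is at least $cT\Delta^2$.*

*Proof:* Let $g=-\ell'(0)$ and $w_\theta=\sum_i\theta_iv_i/(V\sqrt M)\in\mathcal W$. On the axes, $|\langle w_\theta,\Psi(x)\rangle|\le C/\sqrt M$. By Taylor's theorem and (8), the expected loss of $w_\theta$ is at most
$$
\ell(0)-\frac{gV\Delta}{\sqrt M}+\frac CM\le\ell(0)-\frac{gV\Delta}{2\sqrt M},
$$
provided that $C_1$ is large enough.

Let $\bar\theta_i$ be the posterior mean of $\theta_i$ when the learner chooses $w_t$. By Pinsker's inequality, $\mathbb E\bar\theta_i^2$ is at most twice the mutual information between $\theta_i$ and the transcript. The $\theta_i$ are independent, so these informations sum to at most $M/32$. Hence $\sum_i\mathbb E\bar\theta_i^2\le M/16$. By convexity, the learner's expected loss is at least
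$$
\ell(0)-\frac{g\Delta}M\,\mathbb E\Big\|\sum_i\bar\theta_iv_i\Big\|\ge\ell(0)-\frac{gV\Delta}{4\sqrt M}.
$$
The gap in each round is at least $gV\Delta/(4\sqrt M)\ge c\Delta^2$. ∎

*The term $\sqrt T$.* Take $\nu$ to be the unit mass at $1$. In each round draw $(i,\omega)$ uniformly, and present $x=e_{i,\omega}$ without noise, with a label of mean $\theta_i\omega\Delta$. Then (8) holds. Comparison with uniform labels bounds the mutual information by $T\Delta^2$. Lemma 4 applies with $\Delta=(32T)^{-1/4}$ and gives regret $\Omega(\sqrt T)$.

*The term $\lambda_m(T)\sqrt{T/B}$.* Write $\lambda=\lambda_m(T)$. By the previous paragraph, we may assume that $B\le\lambda^2$ and that $T$ is large. Take $\nu$ and the sources from (1).

In each round draw $i,\omega,y$ independently and uniformly, and then draw $(u,\xi,O)$ from $P^{\theta_i\omega y}$. The instance is $ue_{i,\omega}$ and its copies are $\xi_ne_{i,\omega}$. This oracle is admissible by (S1), and (8) follows from (S2).

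Add to the transcript the pairs $(i,\omega)$ and the signals of all copies read. Compare its law with the reference law in which every round uses $P^0$. The learner's decision rules and the law of $(i,\omega,y)$ are the same in both experiments. By the chain rule and (S3), for each $\theta$ the KL divergence is at most
$$
C\varepsilon^2\,\mathbb E\Big[\sum_tN_t\,\Big|\,\theta\Big]\le C\varepsilon^2BT.\tag{9}
$$
Mutual information is at most the average divergence from any fixed reference law, so it obeys the same bound.

Choose $\varepsilon=a(BT\lambda^2)^{-1/4}$, where $a\in(0,1)$ is a small constant. For large $T$ we have $T^{1/4}\le1/\varepsilon\le T$. Hence $\Delta=\Theta(\varepsilon\lambda)$, with constants independent of $a$. The ratio of (9) to $M$ is at most $C\varepsilon^2BT\Delta^2\le C'a^4$, which is below $1/32$ for small $a$. Lemma 4 now gives regret
$$
\Omega(T\varepsilon^2\lambda^2)=\Omega\big(\lambda\sqrt{T/B}\big).
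$$
In both constructions $M=O(\sqrt T)$, and some fixed $\theta$ gives at least the average regret. ∎

### F. Proof of Thm. 2

For the upper bound, apply Lemma 1 to $G=f$ with $J=\lceil2\log_2(C/\delta)\rceil$.

Conversely, let an admissible estimator $\hat f$ have worst-case second moment $V$. Then $V\ge(\max|f|-\delta)^2\ge c$. Run it on the source (1) with $\varepsilon=\sqrt\delta$. For small $\delta$,
$$
|\mathbb E^1\hat f-\mathbb E^0\hat f|\ge\Delta\Big|\int f\,d\nu\Big|-2\delta\ge c\,\varepsilon\lambda_m(1/\delta).
$$
Let $p$ and $q$ be the densities of the two transcripts. As in (9), $\mathrm{KL}(p\|q)\le C\varepsilon^2B$. By Cauchy–Schwarz,
$$
|\mathbb E^1\hat f-\mathbb E^0\hat f|^2\le\int\hat f^2(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le4V\,\mathrm{KL}(p\|q).
$$
Hence $V\ge c\lambda_m(1/\delta)^2/B$. The claim about unbiased estimators follows by letting $\delta\to0$. ∎

### G. Proof of Thm. 3

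Put $h=\lfloor m/2\rfloor$.

*Upper bound.* If $h=0$ or $k<2h$, the trivial bound $O(T)$ suffices. Otherwise, let $z_0,\ldots,z_{2h-1}$ be the means of disjoint blocks of $\lfloor k/(2h)\rfloor$ copies. Expanding as in Subsection VII-A gives $\mathbb E\|z_l-x\|^{2h}\le Ck^{-h}$. We use the bounded Taylor estimator (compare [1], [3])
$$
\hat G=\sum_{l=0}^{2h-1}\frac1{l!}D^lG(z_0)[z_1-z_0,\ldots,z_l-z_0].
$$
For fully independent copies, $\mathbb E[\hat G\mid z_0]$ is a Taylor polynomial of $G$ at $z_0$, evaluated at $x$. The bias is then $O(k^{-h})$.

For $m$-wise independent copies, expand $\hat G$ as a function of the block means around $(x,\ldots,x)$. By (K1), it is a polynomial of degree less than $2h$, plus a remainder of norm at most $C\sum_l\|z_l-x\|^{2h}$. The polynomial has the same expectation as under independent copies with the same marginal. The remainder has expected norm $O(k^{-h})$ under both laws. So the bias is again $O(k^{-h})$, and (3) gives the result.

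*Lower bound.* The noise-free construction of Subsection VII-E gives $\Omega(\sqrt T)$. For the other term take $d=1$ and $f$ from (K2). Choose a finitely supported $\nu$ that annihilates polynomials of degree at most $m$, with $\int f\,d\nu>0$ and $|\nu_b|\le1$. Let $S$ be its set of nonzero support points, and let $\mu_b$ be the law of $k$ i.i.d. signs with mean $b$.

By [8], there is a vector $\zeta$ of $k$ unbiased $m$-wise independent signs whose support has size $O(k^h)$. After multiplying it by a fixed sign vector, we may assume that it is all ones with probability $\Omega(k^{-h})$.

Let $Q$ be the law of the coordinatewise product of $\zeta$ and an independent draw from $\mu_b$, where $b$ is uniform on $S$. Under $Q$ the signs are unbiased and $m$-wise independent. Moreover, $Q\ge2q\sum_{b\in S}\mu_b$ for some $q=\Theta(k^{-h})$. In particular, $q|S|\le1/2$.

For $\theta=\pm1$, define a probability law of $(u,\xi_1,\ldots,\xi_k)$ by
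$$
P^\theta=\delta_0\otimes\Big[(1-q|S|)Q-\theta q\sum_{b\in S}\nu_b\mu_b\Big]+q\sum_{b\in S}(1+\theta\nu_b)\,\delta_b\otimes\mu_b,
$$
where $\delta_b$ is the unit mass at $b$. The measure in brackets is nonnegative. Under it, every product of between $1$ and $m$ distinct signs integrates to zero, because $\sum_{b\in S}\nu_bb^l=0$ for $1\le l\le m$. Thus, given $u$, the signs are $m$-wise independent with mean $u$. Extend them by independent signs of mean $u$. The marginal law of the first $k$ signs does not depend on $\theta$.

The adversary draws one uniform sign $\theta$. In each round it draws a uniform label $y$, then $(u,\xi)$ from $P^{\theta y}$, and sets $x=u$. The learner's transcript is independent of $\theta$. After averaging over $\theta$, the label is independent of $(x,w_t)$. By convexity, the learner's expected loss is at least $\ell(0)$.

For a small constant $a>0$, the predictor $\theta af$ belongs to $\mathcal W$. Since $f(0)=0$, its expected loss is
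$$
\ell(0)+q\Big(a\,\ell'(0)\int f\,d\nu+O(a^2)\Big)\le\ell(0)-cq .
$$
The regret is therefore $\Omega(Tk^{-h})$.

For $m=1$, take all coordinates of $\zeta$ equal to a single uniform sign. The construction then works with $k=\infty$ and constant $q$. ∎
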